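\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\se}{\mathsf e}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title{Multiscale MASLA: Sharp $d^{2/3}$ Mixing from Cold Starts for Nonsmooth Nonconvex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolis-adjusted subdifferential Langevin algorithm (MASLA) is known to converge geometrically from every initial point for a class of nonsmooth nonconvex potentials. We study how its running time depends on the dimension $d$. Our potentials are the sum of a smooth function and an arbitrary signed mixture of ridge kinks, which includes lasso, total variation and ReLU terms. We assume a log-Sobolev inequality with condition number $\kappa$, but no convexity or product structure. Our main theorem shows that MASLA with a step size drawn at random from a dyadic grid reaches total variation error $\epsilon$ in $\kappa d^{2/3}\operatorname{polylog}(\kappa d/\epsilon)$ iterations. This holds from every point whose potential is within $O(d)$ of the minimum, including points of nondifferentiability, and needs no warm start, smoothing or proximal step. The bound is optimal up to logarithms among Metropolis--Hastings chains with isotropic Gaussian proposals and a drift of the size of the gradient, including proximal MALA. Randomization is necessary: on a lasso target, every fixed step size requires $\widetilde\Omega(\kappa d^2)$ iterations.
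\end{abstract}

\section{Introduction}
A sampler for a density $\pi(x)\propto e^{-U(x)}$ on $\RR^d$ is useful in high dimension only if its running time grows slowly with $d$, from a point that the user can supply. The Metropolis-adjusted subdifferential Langevin algorithm (MASLA) of \citet{ning} replaces the gradient in the Metropolis-adjusted Langevin algorithm (MALA) by a subgradient. Ning proves geometric ergodicity from every initial point when $U$ is a positive-definite quadratic plus a Lipschitz function. That theorem does not say how the rate depends on $d$, so it leaves open how much a subgradient is worth.

\paragraph{Nonsmooth sampling from a cold start.}
The natural initial point for a lasso or total variation posterior is its mode, where many kinks meet. Langevin proposals from such a point are almost always rejected unless the step is tiny. Points of this kind have exponentially small stationary probability, so an analysis at stationarity ignores them. A chain started far from equilibrium can visit them, and a mixing bound must show that they do not hold it back.

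\paragraph{Related approaches.}
\citet{crucinio} identified the step size $d^{-2/3}$ for proximal and subgradient MALA on an i.i.d.\ Laplace target, in a scaling limit at stationarity. \citet{liutong} proved a spectral gap for MASLA on strongly log-concave composite targets, of order $d^{-2}$ for the lasso. The proximal sampler \citep{lst,ccsw}, as implemented by \citet{fyc}, handles a Lipschitz term under a log-Sobolev inequality and costs $\widetilde O(\kappa d)$ on our class. \citet{liuchewi} obtain $\widetilde O(\kappa\sqrt d)$ for a convex nonsmooth term, given an oracle that samples its Gaussian restrictions. \citet{xinzhang} use the mass near the kinks to bound the bias of an unadjusted method.

For smooth strongly log-concave targets, MALA mixes in $\widetilde O(\sqrt d)$ steps from a warm start \citep{chewi}. The standard bound from a Gaussian start is linear in $d$ \citep{chen}, and warm starts can be produced by a different algorithm \citep{altschuler}. Random step sizes were studied by \citet{grazzi}, and \citet{qin} showed that they improve the spectral gap of MALA on smooth strongly log-concave targets. A spectral gap alone loses a factor of order $d$ from a cold start.

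\paragraph{Our approach and contributions.}
We leave the MASLA update unchanged and draw its step size from a dyadic grid at each iteration.
\begin{itemize}
\item \textbf{Sublinear mixing from cold starts.} We prove a $\widetilde O(\kappa d^{2/3})$ mixing bound for nonsmooth, nonconvex, non-product targets (Theorem~\ref{thm:main}). To our knowledge, it is the first high-accuracy bound sublinear in $d$ for this class that uses only values and subgradients of $U$.
\item \textbf{A matching lower bound.} No choice of drift of comparable size, and no distribution of step sizes, improves this rate by more than logarithms (Theorem~\ref{thm:lower}).
\item \textbf{A separation from fixed step sizes.} Fixed-step MASLA needs $\widetilde\Omega(\kappa d^2)$ iterations (Proposition~\ref{prop:fixed}).
\end{itemize}

\section{Motivation: why randomize the step size?}
For even $d$ and $\kappa\ge1$, consider the lasso potential
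\begin{equation}\label{eq:hard}
U_\kappa(x)=\sum_{i\le d/2}\Bigl(|x_i|+\frac{x_i^2}2\Bigr)+\frac1{2\kappa}\sum_{i>d/2}x_i^2 .
\end{equation}
For a Markov kernel $\widetilde R$, let $t_{\rm mix}(\widetilde R)$ be the least $n$ such that $\|\widetilde R^n(x,\cdot)-\pi\|_{\rm TV}\le1/4$ whenever $U(x)-\inf U\le20d$.

\begin{proposition}[Fixed step sizes]\label{prop:fixed}
There is a universal $c>0$ such that, for large even $d$ and $1\le\kappa\le d^{10}$, MASLA for $U_\kappa$ satisfies $t_{\rm mix}\ge c\kappa d^2/\log^2d$ for every fixed step size and every subgradient selection.
\end{proposition}

At the mode, a step of size $t\le1$ is accepted with probability at most $e^{-cd\sqrt t}$. This forces $t$ down to about $d^{-2}$, and the Gaussian coordinates then take $\kappa/t$ iterations to move. The chain therefore needs small steps near the kinks and large steps elsewhere. A random step size offers both, and the accept--reject decision chooses between them.

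\section{Ridge potentials and the multiscale MASLA algorithm}
\begin{assumption}\label{ass}
There are $L>0$ and $\kappa\ge1$ such that $U=f+g$ and:
\begin{enumerate}
\item[(i)] $\nabla f$ is $L$-Lipschitz;
\item[(ii)] for a finite signed Borel measure $m$ on $\mathbb S^{d-1}\times\RR$,
\[
g(x)=\int\bigl(|a\cdot x-a_0|-|a_0|\bigr)\,m(da,da_0),\qquad \int aa^\top d|m|\preceq\sqrt L\,I_d;
\]
\item[(iii)] $\pi\propto e^{-U}$ is a probability density, and $\Ent_\pi(\phi^2)\le(2\kappa/L)\int\|\nabla\phi\|^2d\pi$ for all locally Lipschitz $\phi$.
\end{enumerate}
\end{assumption}

Neither $f$ nor $g$ need be convex, and the number of kinks is unrestricted. The penalties $\pm\lambda\|x\|_1$ satisfy (ii) with $\sqrt L=\lambda$. So does the group lasso, because a Euclidean norm is a spherical average of the functions $|a\cdot x|$. Total variation on a graph of bounded degree has $\sqrt L=O(\lambda)$. Up to a linear term, (ii) also covers hinge and quantile losses, capped-$\ell_1$ penalties, and one-hidden-layer ReLU networks as functions of their input.

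Fix a Borel map $\beta$ with $\beta=\nabla U$ almost everywhere and $\|\beta-\nabla f\|\le\sqrt{Ld}$ everywhere. Since $g$ is $\sqrt{Ld}$-Lipschitz, every Borel selection of the Clarke subdifferential qualifies. The MASLA kernel $R_t$ proposes from $q_t(x,\cdot)=\cN(x-t\beta(x),2tI_d)$ and accepts with probability
\[
1\wedge\frac{\pi(y)q_t(y,x)}{\pi(x)q_t(x,y)} .
\]
Given $h>0$ and an integer $J$, \emph{multiscale MASLA} is the lazy mixture
\begin{equation}\label{eq:kernel}
R=\frac12\,\mathrm{Id}+\frac1{2J}\sum_{t\in\cT}R_t,\qquad \cT=\{h,h/2,\dots,2^{1-J}h\}.
\end{equation}
Each $R_t$ is $\pi$-reversible \citep{ning}, and hence so is $R$. An iteration uses at most one new evaluation of $U$ and of $\beta$.

\section{Mixing guarantees}
\subsection{Mixing from every initial point}
\begin{theorem}[Cold-start mixing]\label{thm:main}
There is a universal constant $C_0$ with the following property. Suppose Assumption~\ref{ass} holds. Let $\epsilon\in(0,1)$ and $\Lambda\ge0$, and set
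\[
J=\Bigl\lceil C_0\log\frac{2\kappa(d+\Lambda)}\epsilon\Bigr\rceil,\qquad
D=\Lambda+2dJ+J^{15},\qquad h=\frac1{LJ^5D^{2/3}} .
\]
Then, for every $x$ with $U(x)-\inf U\le\Lambda$,
\[
\|R^n(x,\cdot)-\pi\|_{\rm TV}\le\epsilon\qquad\text{for all }n\ge C_0\,\kappa J^8D^{2/3}.
\]
\end{theorem}

Thus the mixing time is $\widetilde O(\kappa(d+\Lambda)^{2/3})$. We have not optimized the logarithmic factors.

\paragraph{Proof outline.}
The first accepted move gives a law with density at most $e^D$ relative to $\pi$. Two further stages follow.

In the first stage, we join the accepted moves of $k=\widetilde O(\kappa/(Lh))$ iterations into one path. On suitable events, probabilities for this path are controlled by those of the Langevin diffusion, at a cost $e^{O(k)}$. Suppose that the chain often stood at points where a step $u$ is acceptable but $2u$ is not. Then either the path would spend too long near the kinks, or a martingale of small quadratic variation would be of order $k/J^2$. Both events are too unlikely to survive the change of measure. Hence the chain often takes the full step $h$, and the density bound improves to $e^{O(k)}$.

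In the second stage, we compare Dirichlet forms with the ideal proximal sampler. A step $t$ can be rejected on a thin set, but we show that the resulting loss is essentially at most the proximal Dirichlet form at scale $t/2$. The losses telescope over $\cT$, so $R$ mixes as fast as the proximal sampler with step $h$, up to logarithms. Appendix~\ref{app} contains all the details.

\paragraph{A nonsmooth nonconvex example.}
The example in \citet{ning} is $U(x)=\frac12x^\top Hx-\lambda\|x\|_1$, for which we may take $L=\max\{\|H\|_{\rm op},\lambda^2\}$. The function $\lambda|z|$ is within $\lambda^2/H_{ii}$ of its Moreau envelope of curvature $H_{ii}/2$. By bounded perturbation, the $i$th conditional law has log-Sobolev constant at least $\frac12H_{ii}e^{-\lambda^2/H_{ii}}$. If this exceeds $\sum_{j\ne i}|H_{ij}|$ by $\alpha>0$ for every $i$, the criterion of \citet{otto}, applied after mollification, gives (iii) with $\kappa=L/\alpha$. When $L/\alpha$ is bounded, Theorem~\ref{thm:main} gives $\widetilde O(d^{2/3})$ mixing from the origin, where all $d$ kinks meet.

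\subsection{Optimality among Gaussian proposals}
\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ such that the following holds for large even $d$, $1\le\kappa\le d^{10}$ and $A\ge1$. Let $\pi\propto e^{-U_\kappa}$. Let $\widetilde R$ be any mixture, with state-independent weights, of the identity and of Metropolis--Hastings kernels for $\pi$ with proposals
\[
\cN\bigl(x-tv(x),2tI_d\bigr),\qquad t>0,\quad v\text{ Borel},\quad \int\|v\|^2d\pi\le Ad .
\]
Then $t_{\rm mix}(\widetilde R)\ge c\,\kappa d^{2/3}/(A\log^{5/3}d)$.
\end{theorem}

The drift $v$ may depend on $t$ and need not be continuous or act coordinatewise. Random-walk, subgradient, tamed, proximal and Moreau--Yosida proposals all have $\|v\|\le\|\nabla U_\kappa\|$ almost everywhere, so $A=O(1)$. The potential $U_\kappa$ satisfies Assumption~\ref{ass} with $L=1$, so the two theorems match up to logarithms.

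\section{Conclusion}
For smooth potentials perturbed by ridge kinks, multiscale MASLA mixes from a cold start in $\widetilde\Theta(\kappa d^{2/3})$ iterations in the worst case. Replacing the subgradient by a proximal drift cannot improve this rate, while fixing the step size raises it to at least $\widetilde\Omega(\kappa d^2)$. The lower bound concerns Gaussian Metropolis--Hastings chains and is not a query lower bound for all algorithms. The upper bound does not cover arbitrary Lipschitz perturbations or deep networks, whose kinks need not be ridge functions.

\appendix
\section{Mathematical background and full proofs}\label{app}

\subsection{Conventions and basic estimates}
Rescaling space by $\sqrt L$, we assume $L=1$. The constants $c$, $C$ and those implicit in $\lesssim$ are universal and do not depend on $C_0$, which is chosen last. Set
\[
t_*=2^{1-J}h,\qquad r=J\sqrt h,\qquad \delta=rhD=J^{-13/2},\qquad k=\lceil16\kappa J(\log D)/h\rceil .
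\]
We use the following facts throughout. We have $hD\ge1$, $rD\ge1$ and $\sqrt h\le r\le\delta$. For large $C_0$, the integer $J$ is large, and each of $d,D,\kappa,k,1/h,1/\epsilon$ is at most $2^{J/100}$.

We write $Z$ for a standard Gaussian vector and $P_t\phi(x)=\E\phi(x+\sqrt{2t}Z)$. The $L^2(\pi)$ norm is $\|\cdot\|_\pi$, and $\|\phi\|_D^2=D\|\phi\|_\pi^2+\|\nabla\phi\|_\pi^2$.

Let $\xi=(a,a_0)$, $z_\xi(x)=a\cdot x-a_0$ and $\bar m=|m|$. By Assumption~\ref{ass}(ii), $\bar m$ has mass at most $d$, and
\begin{equation}\label{eq:frame}
\int(a\cdot v)^2d\bar m\le\|v\|^2,\qquad\Bigl\|\int\theta(\xi)\,a\,dm\Bigr\|^2\le\int\theta^2d\bar m .
\end{equation}
Define $b(x)=\nabla f(x)+\int\sgn(z_\xi(x))\,a\,dm$, with $\sgn0=0$. Then $\|b-\nabla f\|\le\sqrt d$, and increments of $U$ are integrals of $b$ along segments. Since $b=\beta$ almost everywhere, both maps give the same chain from any absolutely continuous initial law. We use $b$ except for the first move in Section~\ref{app:main}.

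With $\omega(z)=(1+z^2/r^2)^{-1}$, put
\[
N(x)=\int\omega(z_\xi(x))\,d\bar m,\qquad M(x)=\int\omega(z_\xi(x))\,|a\cdot b(x)|\,d\bar m,\qquad W=N+M+rD .
\]
Let $\chi(v)=\bar m\{\xi:|a\cdot v|>r\}$. The sign of $z_\xi$ can differ at $x$ and $y$ only if $|z_\xi(x)|\le|a\cdot(y-x)|$. So \eqref{eq:frame} gives
\begin{align}
\|b(y)-b(x)\|^2&\lesssim N(x)+\chi(y-x)+\|y-x\|^2,\label{eq:osc}\\
\chi(u+v)&\le\bar m\{|a\cdot u|>r/2\}+4\|v\|^2/r^2.\label{eq:chi}
\end{align}
If $u=\sqrt{2t}Z$ with $t\le h$, the first term in \eqref{eq:chi} has mean at most $4de^{-J^2/16}\le1$.

\begin{lemma}[Form bounds]\label{lem:form}
For $\phi\in H^1(\pi)$ and every bounded Lipschitz vector field $G$,
\begin{gather*}
\int\|b\|^2\phi^2d\pi\lesssim\|\phi\|_D^2,\qquad\int W\phi^2d\pi\lesssim r\|\phi\|_D^2,\\
\Bigl|\int\phi^2\dv G\,d\pi\Bigr|\lesssim D^{-1/2}\sup\|G\|\;\|\phi\|_D^2 .
\end{gather*}
Moreover, $\pi(\|b\|^2>u)\le e^{CD-cu}$ for all $u$.
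\end{lemma}
\begin{proof}
By density, take $\phi\in C_c^\infty$, and let $\nu=\phi^2\pi$. Integration by parts gives
\[
\int\nabla f\cdot b\,\phi^2d\pi=\int(\phi^2\Delta f+2\phi\nabla\phi\cdot\nabla f)\,d\pi .
\]
Since $|\Delta f|\le d$ and $\|b-\nabla f\|\le\sqrt d$, the first bound follows. It implies $\int\|\nabla\nu\|^2/\nu\lesssim\|\phi\|_D^2$, and hence $\int\|\nabla\nu\|\lesssim D^{-1/2}\|\phi\|_D^2$. This gives the third bound.

For a compactly supported Lipschitz $\psi$, bounding $|\psi|$ on each line parallel to $a$ by half its total variation gives
\begin{equation}\label{eq:trace}
\int\omega(z_\xi(x))|\psi(x)|\,dx\le2r\int|\partial_a\psi|\,dx .
\end{equation}
Taking $\psi=\nu$ and integrating over $\xi$ yields $\int N\nu\le2r\sqrt d\int\|\nabla\nu\|\lesssim r\|\phi\|_D^2$.

Define $\bar b$ like $b$, with $\sgn z$ replaced by $z/r$ clipped to $[-1,1]$. Then $\|b-\bar b\|^2\le2N$, so $M\le\int\omega(z_\xi)|a\cdot\bar b|\,d\bar m+2N$. By \eqref{eq:frame},
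\[
\int|\partial_a(a\cdot\bar b)|\,d\bar m\le d+2N/r,\qquad\int|a\cdot\bar b|\,|\partial_a\nu|\,d\bar m\le\|\bar b\|\,\|\nabla\nu\| .
\]
Thus \eqref{eq:trace} with $\psi=(a\cdot\bar b)\nu$ gives $\int M\nu\lesssim r\|\phi\|_D^2$, proving the second bound.

Finally, let $\psi=\min\{\|\nabla f\|^2,A\}$ and $\phi^2=e^{\theta\psi}$, so that $\|\nabla\phi\|^2\le\theta^2\psi\phi^2$. For $0\le\theta\le c$, the first bound gives $\pi(\psi e^{\theta\psi})\le CD\,\pi(e^{\theta\psi})$. Integrate in $\theta$, let $A\to\infty$, and apply Markov's inequality.
\end{proof}

Fix $C_1$ with $\pi(\|b\|^2>C_1D)\le e^{-2D}$, and call $x$ \emph{moderate} if $\|b(x)\|^2\le C_1D$. At such points $W\lesssim D$.

\subsection{Acceptance of a single step}
Let $\se_U(x,y)=U(x)-U(y)+\frac12(y-x)\cdot(b(x)+b(y))$, and split it as $\se_f+\se_g$. The log acceptance ratio is
\begin{equation}\label{eq:ell}
\ell_t(x,y)=\se_U(x,y)+\frac t4\bigl(\|b(x)\|^2-\|b(y)\|^2\bigr),
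\end{equation}
and $|\se_U(x,y)|\le2\sqrt d\,\|y-x\|+\|y-x\|^2$. Gaussian integration by parts gives
\[
T_t(x):=\E\,\se_U(x,x+\sqrt{2t}Z)=U(x)-P_tU(x)+t\Delta P_tU(x).
\]
In particular, $|T_t|\lesssim\sqrt t\,d$ for $t\le1$.

\begin{lemma}[Rejection probability]\label{lem:step}
For moderate $x$ and $t\le h$, a proposal of step $t$ from $x$ is rejected with probability at most $|T_t(x)|+C\sqrt{tW(x)}+CtW(x)$.
\end{lemma}
\begin{proof}
Let $y=x-tb(x)+\sqrt{2t}Z$. It suffices to bound $\E|\ell_t(x,y)|$.

\emph{Smooth part.} We have $\|\nabla_y\se_f(x,y)\|\le\|y-x\|$. Removing the drift from $y$ therefore changes $\se_f$ by $O(t^{3/2}D)=O(tW)$ in $L^1$. Without the drift, its variance is at most $4t^2d\lesssim tW$ by the Gaussian Poincar\'e inequality.

\emph{Ridge part.} Fix $\xi$, and write $z=z_\xi(x)$, $v=t\,a\cdot b(x)$ and $\zeta=-v+\sqrt{2t}\,a\cdot Z$. The contribution of $\xi$ to $\se_g$ is
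\[
e_v=|z|-|z+\zeta|+\tfrac12\zeta\bigl(\sgn z+\sgn(z+\zeta)\bigr),\qquad|e_v|\le|\zeta|\mathbf 1\{|\zeta|\ge|z|\}.
\]
For $|v|\le\sqrt t$, Markov's inequality gives $\E e_v^2\lesssim t\omega(z)^2$. Differentiating the Gaussian density then gives $|\partial_v\E e_v|\le(\E e_v^2/2t)^{1/2}\lesssim\omega(z)$. For $|v|>\sqrt t$, both $\E e_v^2$ and $\E e_0^2$ are $O(v^2)$. In all cases,
\begin{gather*}
\E e_v^2\lesssim t\omega(z)+v^2,\qquad|\E e_v-\E e_0|\lesssim|v|\omega(z)+v^2/\sqrt t,\\
\Pr(|\zeta|\ge|z|)\lesssim\omega(z)+|v|/\sqrt t .
\end{gather*}
Since $\int v^2d\bar m\lesssim t^2D$, the drift changes $\E\se_g$ by $O(tM+t^{3/2}D)=O(tW)$.

For the variance, expand $e_v$ in normalized Hermite polynomials of $a\cdot Z$, with coefficients $c_j(\xi)$. For a tensor $A$ of order $j\ge1$, \eqref{eq:frame} gives $\int\langle A,a^{\otimes j}\rangle^2d\bar m\le\int\|A(a,\cdot)\|^2d\bar m\le\|A\|^2$. By duality,
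\[
\Var\se_g=\sum_{j\ge1}\Bigl\|\int c_j\,a^{\otimes j}dm\Bigr\|^2\le\sum_{j\ge1}\int c_j^2\,d\bar m\le\int\E e_v^2\,d\bar m\lesssim tW .
\]

\emph{Last term of \eqref{eq:ell}.} We have
\[
\E|b(x)\cdot(b(y)-b(x))|\le\|b(x)\|\,\E\|y-x\|+2\int|a\cdot b(x)|\Pr(|\zeta|\ge|z|)\,d\bar m\lesssim M+\sqrt tD .
\]
Also $\E\|b(y)-b(x)\|^2\lesssim W$ by \eqref{eq:osc} and \eqref{eq:chi}. So this term is $O(tW)$ in $L^1$.
\end{proof}

\subsection{The first stage: leaving the cold start}
Let $S_u=T_{2u}-T_u$. The next lemma represents sums of this quantity along a path.

\begin{lemma}[Path representation]\label{lem:path}
Fix a grid $0=s_0<\dots<s_p=\tau$ with $p\le k$ and $u_i=s_{i+1}-s_i\in\cT$, and signs $\varepsilon_i\in\{-1,0,1\}$. There are deterministic $\Gamma,G,K$ such that every continuous semimartingale $X$ with covariation $2I_d\,ds$ satisfies
\[
\sum_{i<p}\varepsilon_iS_{u_i}(X_{s_i})=\Gamma(X_0)+\int_0^\tau\dv G(s,X_s)\,ds+\int_0^\tau K(s,X_s)\cdot dX_s .
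\]
Here $G(s,\cdot)$ is $8$-Lipschitz, and
\[
|\Gamma|\lesssim rD,\quad\|G\|\lesssim\sqrt{hd},\quad\|K\|^2\lesssim J^2W,\quad|K\cdot b|\lesssim JM+\sqrt{hd}\,\|b\| .
\]
\end{lemma}
\begin{proof}
The function $S_u$ is linear in $U$, so write $S_u=S_u^f+S_u^g$.

\emph{Smooth part.} Since $P_tf-f=\int_0^t\Delta P_vf\,dv$, we have
\[
S_u^f=u\dv P_uV_u,\qquad V_u=2P_u\nabla f-\nabla f-\frac1u\int_0^uP_v\nabla f\,dv .
\]
The field $V_u$ is $4$-Lipschitz, and $\|V_u\|\le3\sqrt{2ud}$. Let $u=u_i$ and $\psi_v=\dv P_{u-v}V_u$ for $0\le v\le u/2$. For a unit vector $e$ we have $\partial_e\dv P_tV_u=\E[Z\cdot\partial_eV_u(\cdot+\sqrt{2t}Z)]/\sqrt{2t}$, so $\|\nabla\psi_v\|\le4\sqrt{d/u}$. As $\psi$ solves the backward heat equation, It\^o's formula averaged over $v\in[0,u/2]$ gives
\[
S_u^f(X_{s_i})=2\int_0^{u/2}\psi_v(X_{s_i+v})\,dv-\int_0^{u/2}(u-2v)\nabla\psi_v(X_{s_i+v})\cdot dX_{s_i+v}.
\]
These time intervals are disjoint for different $i$. They define $G$ and a contribution to $K$ of norm at most $4\sqrt{hd}$.

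\emph{Ridge part.} Let $\mathsf k_t$ be the density of $\cN(0,2t)$. Since $\partial_tT_t=t\Delta^2P_tU$,
\[
P_vS_u^g(x)=\int\theta_{u,v}(z_\xi(x))\,dm,\qquad\theta_{u,v}=2\int_u^{2u}t\,\mathsf k''_{t+v}\,dt .
\]
Here $|\theta_{u,v}|\lesssim u^2(u+v)^{-3/2}$ and $|\theta'_{u,v}(z)|\lesssim u^2(u+v+z^2)^{-2}$. It\^o's formula gives
\[
S^g_{u_i}(X_{s_i})=P_{s_i}S^g_{u_i}(X_0)+\int_0^{s_i}\nabla P_{s_i-s}S^g_{u_i}(X_s)\cdot dX_s .
\]
Fix $s$, and put $v_i=s_{i+1}-s$ for the indices with $s_i\ge s$. The intervals $(v_i-u_i,v_i)$ are disjoint subsets of $(0,kh)$. Hence
\[
\sum_i\frac{u_i}{v_i}\le1+\log\frac{kh}{t_*}\lesssim J,\qquad\sum_i\frac{u_i}{(v_i+z^2)^2}\le\frac1{z^2}.
\]
It follows that $\sum_i|\theta'_{u_i,s_i-s}(z)|\lesssim\min\{J,h/z^2\}\lesssim J\omega(z)$. By \eqref{eq:frame}, this contribution to $K$ has squared norm $O(J^2N)$, and its inner product with $b$ is $O(JM)$. The initial terms sum to at most $Cd\sqrt h\sum_iu_i/s_{i+1}\lesssim rd$.
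\end{proof}

\begin{proposition}[Burn-in]\label{prop:burn}
If $\mu\le e^D\pi$ is a probability measure, then $\mu R^k=\mu_1+\mu_2$ for nonnegative measures with $\mu_1\le e^{20k}\pi$ and $\mu_2(\RR^d)\le\epsilon/4$.
\end{proposition}
\begin{proof}
Fix a universal $\eta>0$ such that $2\eta+C\sqrt\eta+C\eta\le1/2$, with $C$ from Lemma~\ref{lem:step}.

\emph{Step 1: change of measure.} Generate each proposal as the endpoint of $v\mapsto x-vb(x)+\sqrt2B_v$, $0\le v\le t$, with a fresh Brownian motion $B$. Join the accepted pieces of the first $k$ iterations into a path $(X_s)_{s\le\tau}$. Then $X_\tau\sim\mu R^k$ and $\tau\le kh$. The \emph{record} $\sigma\in(\{0\}\cup\cT)^k$ lists the step of each accepted move, with $0$ for the other iterations. It determines the grid $(s_i)$ and the number $|\sigma|$ of moves.

Let $\mathbb G_\sigma$ be the law of the interpolated Euler scheme on this grid, started from $\mu$. Bounding each acceptance probability and each probability of not moving by one gives
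\[
\Pr(\text{record}=\sigma,\ X\in\mathsf E)\le(2J)^{-|\sigma|}\,\mathbb G_\sigma(\mathsf E),\qquad\sum_\sigma(2J)^{-|\sigma|}=(3/2)^k .
\]
Let $\PP_\mu$ be the law of $dX_s=-b(X_s)\,ds+\sqrt2\,dB_s$ started from $\mu$. As $b$ has linear growth, this equation has a unique weak solution. It is $\pi$-reversible with Dirichlet form $\|\nabla\phi\|_\pi^2$. Put
\[
\cQ=\sum_i\int_{s_i}^{s_{i+1}}\|b(X_s)-b(X_{s_i})\|^2ds .
\]
By Girsanov's theorem, $d\mathbb G_\sigma/d\PP_\mu=e^{Y-\cQ/4}$ for a local martingale $Y$ with bracket $\cQ/2$. Since $e^{2Y-\cQ}$ has mean at most one, the square of this density has integral at most $e^{A/2}$ over $\{\cQ\le A\}$. By Cauchy--Schwarz, any sets of paths $\mathsf E_\sigma\subset\{\cQ\le A\}$ satisfy
\begin{equation}\label{eq:transfer}
\Pr(X\in\mathsf E_{\rm record})\le2^ke^A\max_\sigma\PP_\mu(\mathsf E_\sigma)^{1/2}.
\end{equation}

\emph{Step 2: regular paths.} Every state of the chain has law at most $e^D\pi$, so all states in the first $k$ iterations are moderate except with probability $(k+1)e^{-D}$. For each Brownian piece, $\sup_{v\le h}\|B_v\|^2\lesssim hD$ except with probability $e^{-D}$. By Markov's inequality, $\bar m\{\sup_{v\le h}|\sqrt2\,a\cdot B_v|>r/2\}\le1$ except with probability $4de^{-J^2/16}$. Together with \eqref{eq:chi}, this shows that, outside an event of probability $\epsilon/8$, all states are moderate and the path is \emph{regular}: every $X_{s_i}$ is moderate, and
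\[
\|X_s-X_{s_i}\|^2+\chi(X_s-X_{s_i})\le ChD\qquad(s_i\le s\le s_{i+1}).
\]
On a regular path, \eqref{eq:osc} gives
\begin{equation}\label{eq:reg}
\|b(X_s)-b(X_{s_i})\|^2\lesssim N(X_s)+hD\lesssim\min\{W(X_s),D\}.
\end{equation}
Outside a set of $\xi$ of mass $ChD$, we have $\omega(z_\xi(X_{s_i}))\le3\omega(z_\xi(X_s))$. Hence $N(X_{s_i})\le3N(X_s)+ChD$ and, by \eqref{eq:frame},
\[
M(X_{s_i})\le3M(X_s)+3\sqrt{N(X_s)}\,\|b(X_s)-b(X_{s_i})\|+C\sqrt hD .
\]
Therefore $W(X_{s_i})\lesssim W(X_s)$.

\emph{Step 3: time spent near the kinks.} We use the Feynman--Kac bound; see \citet[Appendix~1]{kl}. If $\Psi$ is bounded and $\int\Psi(s,\cdot)\phi^2d\pi\le\|\phi\|_D^2$ for all $s$ and $\phi$, then
\[
\E_\pi\exp\int_0^\tau\Psi(s,X_s)\,ds\le e^{D\tau}.
\]
Indeed, the solution of the backward Feynman--Kac equation satisfies $-\frac12\partial_s\|u\|_\pi^2=\int\Psi u^2d\pi-\|\nabla u\|_\pi^2\le D\|u\|_\pi^2$. Monotone convergence extends the bound to nonnegative $\Psi$.

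By Lemma~\ref{lem:form}, it applies to $cW/r$ and to $c\dv G/r$, with $G$ from Lemma~\ref{lem:path}. Since $\PP_\mu\le e^D\PP_\pi$ and $\delta k=rDkh$, each of the inequalities
\begin{equation}\label{eq:good}
\int_0^\tau W(X_s)\,ds\le C_2\delta k,\qquad\int_0^\tau\dv G(s,X_s)\,ds\le C_2\delta k
\end{equation}
fails with $\PP_\mu$-probability at most $\exp(D+Dkh-cC_2Dkh)$. Call a regular path \emph{good} if \eqref{eq:good} holds for all of the at most $3^k$ sign choices. Regular paths have $\cQ\lesssim Dkh$ by \eqref{eq:reg}, and $\max\{D,k\}\le Dkh$. So, for a large universal $C_2$, \eqref{eq:transfer} shows that the path is regular but not good with probability at most $e^{-k}$. On good paths,
\begin{equation}\label{eq:countW}
\cQ\lesssim\delta k,\qquad\sum_iu_iW(X_{s_i})\lesssim\delta k .
\end{equation}
In particular $\cQ\le k$.

\emph{Step 4: the martingale.} Fix a record and signs. Consider good paths on which $\sum_i\varepsilon_iS_{u_i}(X_{s_i})\ge\eta k/(32J^2)$. Apply Lemma~\ref{lem:path} under $\PP_\mu$. Since $rD\le\delta k$, the three terms $\Gamma$, $\int\dv G$ and $-\int K\cdot b$ sum to at most $CJ\delta k\le\eta k/(64J^2)$. So $\sqrt2\int K\cdot dB\ge\eta k/(64J^2)$, while the bracket of this martingale is $O(J^2\delta k)$. By the exponential martingale inequality, the event has $\PP_\mu$-probability at most
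\[
\exp\bigl(-ck/(J^6\delta)\bigr)=\exp(-c\sqrt J\,k).
\]
Take a union over signs and apply \eqref{eq:transfer} with $A=k$. Outside a further event of probability $e^{-k}$, the path satisfies
\begin{equation}\label{eq:countS}
\sum_i|S_{u_i}(X_{s_i})|<\frac{\eta k}{32J^2}.
\end{equation}

\emph{Step 5: counting full steps.} For moderate $x$, let $u(x)$ be the largest $t\in\cT$ such that $tW(x)\le\eta$ and $|S_v(x)|\le\eta/J$ for all $v\in\cT$ with $v<t$. The step $t_*$ always qualifies. Telescoping gives $|T_{u(x)}(x)|\le|T_{t_*}(x)|+\eta\le2\eta$. By Lemma~\ref{lem:step}, the step $u(x)$ is accepted with probability at least $1/2$.

Call an iteration from $x$ a \emph{success} if it selects $u(x)$ and accepts, or if $x$ is not moderate. Given the past, each iteration succeeds with probability at least $1/(4J)$. So there are at least $k/(8J)$ successes, except with probability $e^{-k/(32J)}$.

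A success from a moderate $x$ with $u=u(x)<h$ has $2uW(x)>\eta$ or $|S_u(x)|>\eta/J$. By \eqref{eq:countW} and \eqref{eq:countS}, each case occurs at most $k/(32J)$ times. Hence at least $k/(16J)$ accepted moves have step $h$, and $\tau\ge\kappa\log D$.

\emph{Step 6: the density bound.} We use hypercontractivity \citep[Theorem~5.2.3]{bgl}: the diffusion semigroup at time $\tau$ is a contraction from $L^p(\pi)$ to $L^2(\pi)$ when $e^{2\tau/\kappa}(p-1)\ge1$. With $p=1+1/D$ we have $\|d\mu/d\pi\|_{L^p(\pi)}\le e$. Thus $\PP_\mu(X_\tau\in\mathsf A)\le e\,\pi(\mathsf A)^{1/2}$ for every Borel set $\mathsf A$ and $\tau\ge\kappa\log D$.

Let $\mu'$ be the law of $X_\tau$ restricted to the event $\{\cQ\le k,\ \tau\ge\kappa\log D\}$. By \eqref{eq:transfer}, $\mu'(\mathsf A)\le e^{3k}\pi(\mathsf A)^{1/4}$. The set where $d\mu'/d\pi>e^{20k}$ has $\pi$-measure at most $e^{-20k}$, and so $\mu'$-measure at most $e^{-2k}$. Let $\mu_1$ be the restriction of $\mu'$ to its complement. The discarded mass is at most $\epsilon/8+2e^{-k}+e^{-k/(32J)}+e^{-2k}\le\epsilon/4$.
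\end{proof}

\subsection{The second stage: comparison across scales}
Comparing MALA with an exactly reversible kernel goes back to \citet{chewi}. We compare with the proximal sampler of \citet{lst}. Let $\varphi_t$ be the density of $\cN(0,tI_d)$, and put
\[
\pi_t=\pi*\varphi_t,\quad p_y(x)=\frac{\pi(x)\varphi_t(y-x)}{\pi_t(y)},\quad\Omega(x,y,x')=\pi(x)\varphi_t(y-x)p_y(x').
\]
Let $(X,Y,X')\sim\Omega$. This law is symmetric in $X$ and $X'$. For bounded $\phi$, define
\[
\cA_t(\phi)=\tfrac12\E(\phi(X')-\phi(X))^2,\qquad\cE_t(\phi)=\langle\phi,(\mathrm{Id}-R_t)\phi\rangle_\pi .
\]
Write $\phi_t=((\phi\pi)*\varphi_t)/\pi_t$. Since $\phi_t\pi_t$ and $\pi_t$ both solve the heat equation, we have, as in \citet{ccsw},
\begin{equation}\label{eq:debruijn}
\cA_t(\phi)=\|\phi\|_\pi^2-\|\phi_t\|_{\pi_t}^2,\qquad\frac d{dt}\cA_t(\phi)=\|\nabla\phi_t\|_{\pi_t}^2 .
\end{equation}

Let $\gamma_{x,y}=\cN(y-tb(x),tI_d)$ and $U_x(w)=U(w)-b(x)\cdot w$. Then
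\[
q_t(x,x')=\int\varphi_t(y-x)\gamma_{x,y}(x')\,dy,\qquad p_y=\frac{\gamma_{x,y}\,e^{-U_x}}{\gamma_{x,y}(e^{-U_x})}.
\]
By Jensen's inequality, $\gamma_{x,y}(x')\ge(1-\rho(x,y,x'))\,p_y(x')$, where
\[
\rho(x,y,x')=\min\{1,\,|U_x(x')-\gamma_{x,y}(U_x)|\}.
\]
Let $\bar\rho=\max\{\rho(x,y,x'),\rho(x',y,x)\}$. The accepted density $\min\{\pi(x)q_t(x,x'),\pi(x')q_t(x',x)\}$ is at least $\int(1-\bar\rho)\,\Omega\,dy$. Consequently,
\begin{equation}\label{eq:loss}
\cA_t(\phi)-\cE_t(\phi)\le\tfrac12\E\bigl[\bar\rho\,(\phi(X')-\phi(X))^2\bigr].
\end{equation}

\begin{lemma}[Rejections occupy a thin set]\label{lem:thin}
Let $t\le h$, let $F$ be bounded and Lipschitz, and put $\Phi=F(X')-F(X)$. Then
\[
\E[\bar\rho\,\Phi^2]\lesssim\sqrt\delta\,\bigl(\E\Phi^2+t\|\nabla F\|_\pi^2\bigr).
\]
\end{lemma}
\begin{proof}
By symmetry we may replace $\bar\rho$ by $\rho$. Normalize $\E\Phi^2=1$, and work under the probability measure $\nu=\Phi^2\Omega$. Put $I=\|\nabla F\|_\pi^2$ and $\bar I=D+I$. The Gaussian Talagrand and log-Sobolev inequalities give, for a Gaussian $\gamma$ whose covariance is $t$ times the identity,
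\begin{equation}\label{eq:t2}
W_2^2(\nu',\gamma)\le t^2\int\|\nabla\log(\nu'/\gamma)\|^2d\nu' .
\end{equation}

\emph{The increment.} Let $\hat y$ solve $\hat y+t\nabla f(\hat y)=y$. The gradient of $\log(p_y/\cN(\hat y,tI_d))$ at $x$ is $\nabla f(\hat y)-b(x)$, which has norm at most $\sqrt d+\|x-\hat y\|$. So \eqref{eq:t2} gives $\int\|x-\hat y\|^2p_y(dx)\lesssim td$ for all $y$.

Under $\nu$, the law of $(X,X')$ given $Y=y$ is proportional to $\Phi^2\,p_y\otimes p_y$, and $\E_\nu\|\nabla\log\Phi^2\|^2\le8I$. By \eqref{eq:t2}, we can write
\[
X=\hat Y+\sqrt tZ_1+e_1,\qquad X'=\hat Y+\sqrt tZ_2+e_2,
\]
with independent standard Gaussians $Z_1,Z_2$, where $\mathsf m=\E_\nu(\|e_1\|^2+\|e_2\|^2)$ satisfies $\mathsf m\lesssim t^2(I+d+\mathsf m)$. As $\Phi$ is bounded, $\mathsf m$ is finite. Therefore $\mathsf m\lesssim t^2\bar I$.

\emph{The marginal of $X$.} This marginal is $\psi^2\pi$, where
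\[
\psi(x)^2=\iint(F(x+w)-F(x))^2\,p_{x+v}(x+w)\,\varphi_t(v)\,dv\,dw .
\]
We have $\nabla_x\log p_{x+v}(x+w)=p_{x+v}(b)-b(x+w)$. Differentiating and using Cauchy--Schwarz,
\[
\|\nabla\psi\|_\pi^2\lesssim I+\E_\nu\|b(X')-p_Y(b)\|^2\lesssim I+d+\E_\nu\|X'-\hat Y\|^2\lesssim\bar I .
\]
Lemma~\ref{lem:form} now gives $\E_\nu N(X)\lesssim r\bar I$.

Call a random vector $V$ \emph{short} if $V=\sqrt{2t}Z+e$ with $\E_\nu\|e\|^2\lesssim t^2\bar I$. Here the standard Gaussian $Z$ may depend on $X$ arbitrarily. By \eqref{eq:osc} and \eqref{eq:chi}, a short vector satisfies
\begin{equation}\label{eq:short}
\E_\nu\|b(X+V)-b(X)\|^2\lesssim r\bar I+1+t^2\bar I/r^2+td\lesssim r\bar I .
\end{equation}
We have shown that $X'-X$ is short.

\emph{The loss.} Under $\nu$, the log-density of $X'$ given $(X,Y)$, relative to $\gamma_{X,Y}$, has gradient $2\nabla F(X')/\Phi+b(X)-b(X')$. By \eqref{eq:t2} and \eqref{eq:short}, there is an $X''$ with law $\gamma_{X,Y}$ given $(X,Y)$ such that
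\[
\E_\nu\|X'-X''\|^2\lesssim t^2(I+r\bar I).
\]
Hence $(1-\lambda)X'+\lambda X''-X$ is short for each $\lambda\in[0,1]$. Integrating $b(\cdot)-b(X)$ along this segment gives
\[
\E_\nu|U_X(X')-U_X(X'')|\lesssim t\sqrt{(I+r\bar I)\,r\bar I}.
\]
The Gaussian Poincar\'e inequality and \eqref{eq:short} give $\E_\nu|U_X(X'')-\gamma_{X,Y}(U_X)|\lesssim\sqrt{tr\bar I}$. Finally $tr\bar I\le\delta(1+tI)$, so $\E_\nu\rho\lesssim\sqrt\delta\,(1+tI)$.
\end{proof}

\begin{proposition}[Dirichlet form comparison]\label{prop:compare}
Every bounded $\phi$ satisfies
\[
\cA_h(\phi)\le4\sum_{t\in\cT}\cE_t(\phi)+8e^{-2^{J/2}}\|\phi\|_\infty^2 .
\]
\end{proposition}
\begin{proof}
Abbreviate $\cA_t=\cA_t(\phi)$ and $\cE_t=\cE_t(\phi)$, and fix $t\in\cT$. By \eqref{eq:debruijn}, there is $s\in[t/4,t/2]$ with $t\|\nabla\phi_s\|_{\pi_s}^2\le4\cA_t$. Put $F=\phi_s*\varphi_s$. This function is bounded and Lipschitz, and Jensen's inequality gives $t\|\nabla F\|_\pi^2\le4\cA_t$.

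The map $\phi\mapsto F$ is the proximal kernel at scale $s$, a positive semidefinite contraction on $L^2(\pi)$. Hence
\[
\cA_t(\phi-F)\le\|\phi-F\|_\pi^2\le\cA_s\le\cA_{t/2},\qquad\cA_t(F)\le4\cA_t .
\]
Split $\phi=F+(\phi-F)$ in \eqref{eq:loss}. Apply Lemma~\ref{lem:thin} to the first part and $\bar\rho\le1$ to the second. The triangle inequality in $L^2(\bar\rho\,\Omega)$ gives
\[
\cA_t-\cE_t\le\bigl(C\delta^{1/4}\sqrt{\cA_t}+\sqrt{\cA_{t/2}}\bigr)^2\le\cA_{t/2}+C\delta^{1/4}\cA_h .
\]
Sum over $t\in\cT\setminus\{t_*\}$. The terms telescope, and $J\delta^{1/4}=J^{-5/8}$ is small, so
\[
\cA_h\le2\sum_{t>t_*}\cE_t+2\cA_{t_*}.
\]

Now let $t=t_*$. Consider the event on which $\|X-Y\|,\|X'-Y\|\le t^{1/8}$ and $\|b(X)\|,\|b(X')\|\le t^{-1/2}$. By Gaussian tails and Lemma~\ref{lem:form}, it fails with probability at most $e^{-2^{J/2}}$. On this event, the bound $\|\nabla U_x(w)\|\le2\sqrt d+\|w-x\|$ gives $\bar\rho\lesssim\sqrt d\,(t^{1/8}+\sqrt{td})$, and so $\bar\rho\le1/2$. Thus \eqref{eq:loss} yields $\cA_{t_*}\le2\cE_{t_*}+4e^{-2^{J/2}}\|\phi\|_\infty^2$.
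\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{The first move.} We have $U(x-v)\le U(x)-\nabla f(x)\cdot v+\sqrt d\,\|v\|+\|v\|^2/2$. Optimizing over $v$ gives $\|\nabla f(x)\|\le\sqrt d+\sqrt{2\Lambda}$, so $\|\beta(x)\|^2\lesssim D$. Formula \eqref{eq:ell} and the bound after it hold with $\beta$ in place of $b$. They give $\E|\ell_{t_*}|\lesssim\sqrt{t_*}D$ for a proposal from $x$, which is less than $1/2$. So each iteration leaves $x$ with probability at least $1/(4J)$. Except with probability $\epsilon/4$, the chain moves within $\lceil4J\log(4/\epsilon)\rceil$ iterations.

The law $\mu$ of the first new state is independent of the waiting time. The accepted density is at most $\pi(y)q_t(y,x)/\pi(x)$, so $\mu\le4Jt_*^{-d/2}\,\pi/\pi(x)$. The log-Sobolev inequality implies $\E_\pi\|X-\E_\pi X\|^2\le\kappa d$. Hence a ball of radius $\sqrt{2\kappa d}$ has mass at least $1/2$, and $\pi(x)\ge e^{-\Lambda}\sup\pi\ge e^{-\Lambda}(C\kappa)^{-d/2}$. Therefore $\mu\le e^{\Lambda+2dJ}\pi\le e^D\pi$.

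\emph{The remaining iterations.} Apply Proposition~\ref{prop:burn}, and normalize $\mu_1$ to a probability measure. Let $\phi^{(n)}$ be its density relative to $\pi$ after $n$ further iterations. Then $0\le\phi^{(n)}\le2e^{20k}$. Put $\Theta_n=\log\|\phi^{(n)}\|_\pi^2$, so that $\Theta_0\le21k$. We argue as in the spectral profile method \citep{goel}.

For $s\le h$, the convolution $\pi_s$ satisfies $\Ent_{\pi_s}(\psi^2)\le2(\kappa+s)\|\nabla\psi\|_{\pi_s}^2$. If $\psi\ge0$ and $\pi_s(\psi)=1$, Jensen's inequality gives $\Ent_{\pi_s}(\psi^2)\ge\|\psi\|_{\pi_s}^2\log\|\psi\|_{\pi_s}^2$. With \eqref{eq:debruijn}, these imply $\log\|\phi^{(n)}_h\|_{\pi_h}^2\le e^{-h/(4\kappa)}\Theta_n$. Hence
\[
\cA_h(\phi^{(n)})\ge c\,e^{\Theta_n}\min\{1,h\Theta_n/\kappa\}.
\]
The error term in Proposition~\ref{prop:compare} is at most $32\exp(40k-2^{J/2})$. This is less than half of the last lower bound as long as $\Theta_n\ge\epsilon^2/8$. Since $R$ is lazy, it is positive semidefinite, and so
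\[
e^{\Theta_n}-e^{\Theta_{n+1}}\ge\frac1{2J}\sum_{t\in\cT}\cE_t(\phi^{(n)})\ge\frac1{16J}\cA_h(\phi^{(n)}).
\]
Thus $\Theta_{n+1}\le\Theta_n-(c/J)\min\{1,h\Theta_n/\kappa\}$ until $\Theta_n<\epsilon^2/8$. This takes at most $CJk+C(J\kappa/h)\log(k/\epsilon)$ iterations, after which the total variation error is at most $\epsilon/4$.

The three errors sum to less than $\epsilon$. The total number of iterations is $O(\kappa J^3/h)=O(\kappa J^8D^{2/3})$, and the distance to $\pi$ cannot increase afterwards. \qed

\subsection{Proofs of the lower bounds}
Let $\pi\propto e^{-U_\kappa}$. For $i>d/2$, let $\phi_i(x)$ be $x_i/\sqrt\kappa$ clipped to $[-1,1]$. We first record a consequence of reversibility. Suppose that a stationary reversible chain $(X_n)$ satisfies
\begin{equation}\label{eq:slow}
\E(\phi_i(X_1)-\phi_i(X_0))^2\le\theta\quad\text{for some }i>d/2 .
\end{equation}
Then $t_{\rm mix}\ge10^{-3}/\theta$. Indeed, $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$, so the spectral theorem gives $\E(\phi_i(X_n)-\phi_i(X_0))^2\le n\theta$. By convexity, $\pi(U_\kappa)\le\E_\pi[X\cdot\nabla U_\kappa(X)]=d$. Hence the set $\{\phi_i=1,\ U_\kappa\le20d\}$ has mass at least $1/10$. If $n\theta\le10^{-3}$, it contains a point $x$ with $\widetilde R^n(x,\{\phi_i>0\})\ge0.99$, whereas $\pi(\phi_i>0)=1/2$.

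\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w=(C_3\log d/d)^{1/3}$ for a large universal $C_3$, and let $t_0=w^2\log d$. We show that steps $t\ge t_0$ are rejected, whatever the drift. Define
\[
\psi(z)=\frac12\int_1^3\cos(\zeta z/w)\,d\zeta,\qquad\text{so that}\qquad|\psi(z)|\le\min\{1,w/|z|\}.
\]
Let $\pi_1\propto e^{-|z|-z^2/2}$. Its Fourier transform is a positive multiple of the convolution of $(1+\zeta^2)^{-1}$ with a Gaussian, and so is at least $c/(1+\zeta^2)$. Hence $\pi_1(\psi)\ge cw^2$ and $\pi_1(\psi^2)\le Cw$. Under any Gaussian of variance $2t\ge2t_0$, the mean of $\psi$ has absolute value at most $e^{-t/w^2}\le1/d$.

Put $G(x)=\prod_{i\le d/2}(1+c'w\psi(x_i))$, with $c'$ small. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, we have $\pi(1/G)\le e^{-cdw^3}$. Let $\pi q$ be the law of a proposal made from stationarity. It is a mixture of Gaussians of covariance $2tI_d$, so $\pi q(G)\le e$. The stationary acceptance probability is therefore at most
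\[
\int\min\{\pi,\pi q\}\le\sqrt{\pi(1/G)\,\pi q(G)}\le2d^{-20}.
\]
For $t\le t_0$, the mean squared jump is at most $2td+t^2Ad\le3At_0d$. Averaging over $i>d/2$ gives \eqref{eq:slow} with $\theta=6At_0/\kappa+8d^{-20}\lesssim At_0/\kappa$. Since $t_0\asymp d^{-2/3}\log^{5/3}d$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The probability of leaving the origin in one iteration is at most $\pi(0)^{-1}\int\pi(y)q_t(y,0)\,dy$. This does not depend on the selection, so we may use $b$, for which $b(0)=0$. The bound then equals $\E e^{\ell_t(0,\sqrt{2t}Z)}$. By \eqref{eq:ell},
\[
\ell_t(0,y)=-\frac12\sum_{i\le d/2}|y_i|-\frac t4\|b(y)\|^2 ,
\]
so the probability is at most $\exp(-cd\min\{1,\sqrt t\})$. Let $t_1=C\log^2d/d^2$ with $C$ large. If $t\ge t_1$, this is at most $d^{-20}$, and $t_{\rm mix}\ge d^{19}$. If $t<t_1$, then \eqref{eq:slow} holds with $\theta=3t_1/\kappa$, and $t_{\rm mix}\ge c\kappa d^2/\log^2d$.
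\end{proof}

\end{document}
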